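\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE\bf Weak contraction beyond $p=1$ and $p=\infty$:\\ which norms have a structure theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuang and Lin showed that, in the $1$- and $\infty$-norms, a Lipschitz vector field is weakly infinitesimally contracting (WIC) exactly when it equals $-\gamma x+\phi(x)$ for some $\gamma$-Lipschitz $\phi$.
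We study this structure theorem for all norms on $\R^n$, with no regularity assumption on the unit ball.
It holds if and only if a constant $\kappa$ of the ball is finite, and $\kappa$ is then the sharp worst-case ratio of $\gamma$ to the Lipschitz constant of the field.
If $\kappa$ is infinite, some smooth Lipschitz WIC field has no such decomposition in any norm.
Our main result is that the structure theorem forces flat facets to cover almost all of the unit sphere and of the dual sphere.
Yet the ball need not be a polytope: for every $n\ge2$, the uncovered set can have Hausdorff dimension arbitrarily close to $n-1$.
In the plane, we characterize the admissible norms by a condition on their corners, and prove that a closed symmetric set of directions can be the uncovered set if and only if it is porous.
\end{abstract}

\section{Introduction}

A learned model $\dot x=f(x;\theta)$ is easier to trust if it is stable for every value of $\theta$.
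Contraction theory \cite{LS,Bullo} offers a suitable notion of stability: the distance between two trajectories, measured in a chosen norm, never grows.
To build this property into a model without excluding any system that has it, one needs a description of all the vector fields that contract in that norm.

\textbf{The structure theorem.}
Kuang and Lin \cite[Thm.~2]{KL} give such a description for the $1$- and $\infty$-norms, and extend it to their weighted versions.
A Lipschitz field is weakly infinitesimally contracting (WIC) if and only if it has the Lur'e form
\begin{equation}\label{eq:lure}
f(x)=-\gamma x+\phi(x),\qquad \Lip\phi\le\gamma .
\end{equation}
For $\gamma>0$, this says that the Euler step $\id+f/\gamma$ is nonexpansive.
In that language, the result for diagonal weights appears in Davydov, Jafarpour, Proskurnikov and Bullo \cite[Lem.~19]{DJPB}.
They also note that it fails for a rotation in the $2$-norm \cite[Rem.~21]{DJPB}.

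\textbf{Other norms.}
For a linear system, an invariant polytope is also invariant under small Euler steps.
This is the basis of Blanchini's Euler approximating system \cite{Blanchini}; see also \cite[Thm.~4.1]{HST}.
Polytopes other than the cube and the cross-polytope are useful in contraction analysis, as the recent work of Ofir and Margaliot \cite{OM} shows.
These facts suggest that \eqref{eq:lure} describes all Lipschitz WIC fields exactly when the unit ball is a polytope.
We show that this guess is false, but that it is correct up to a set of measure zero.
We know of no earlier necessary condition of this kind for general norms.

\textbf{Contributions.}
Call a norm \emph{Lur'e} if every Lipschitz WIC field on $\R^n$ has the form \eqref{eq:lure}.
\begin{enumerate}
\item \textbf{Structure theorem for arbitrary norms (Theorem~\ref{thm:structure}).}
A norm is Lur'e if and only if the constant $\kappa$ in \eqref{eq:kappa} is finite.
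One can then take $\gamma=\kappa\Lip f$, and $\kappa$ cannot be lowered.
Allowing $\Lip\phi$ to be measured in a second norm does not enlarge the class of Lur'e norms.
\item \textbf{Almost-everywhere polyhedrality (Theorem~\ref{thm:facets}).}
In every dimension, almost every point of the unit sphere of a Lur'e norm lies on a facet, and likewise for the dual norm.
This condition is necessary but not sufficient.
\item \textbf{Planar classification (Theorems~\ref{thm:plane} and~\ref{thm:porous}).}
For $n=2$, a norm is Lur'e if and only if it has uniform corners (Definition~\ref{def:corners}).
A closed symmetric set of directions is the set missed by the edges of some planar Lur'e norm if and only if it is porous.
\item \textbf{Lur'e norms that are not polyhedral (Corollary~\ref{cor:dim}).}
These exist for every $n\ge2$, and their facets can miss a set of dimension arbitrarily close to $n-1$.
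\end{enumerate}

\paragraph*{Notation}
Throughout, $n\ge2$ and $\|\cdot\|$ is a norm on $\R^n$, with unit ball $B$ and unit sphere $S$.
The same symbol denotes the induced matrix norm.
The dual norm for $\ip\xi x=\xi^\top x$ is $\|\cdot\|_*$, with ball $B_*$ and sphere $S_*$.
A \emph{facet} is a face of dimension $n-1$, called an \emph{edge} if $n=2$.
The Lebesgue measure of a set $U$ is $|U|$.
The measure $\sigma$ on $S$ is defined by
\[
|\{ry:r\in J,\ y\in Y\}|=\sigma(Y)\int_Jr^{n-1}\,dr ,
\]
and has the same null sets as surface area.

\section{Background}

\begin{definition}[Aligned pairs]
A pair $(z,\zeta)$ is \emph{aligned} if $\ip\zeta z=\|\zeta\|_*\|z\|$.
The set of aligned pairs in $S\times S_*$ is denoted by $\Pi$.
\end{definition}

The vectors aligned with a given covector form a convex cone, and vice versa.

\begin{definition}[WIC]
The matrix measure is $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$.
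A Lipschitz field $f:\R^n\to\R^n$ is \emph{WIC} if $\mu(Df(x))\le0$ for almost every $x$.
\end{definition}

We use the standard facts $\Lip f=\operatorname{ess\,sup}\|Df\|$ and $\|e^{tA}\|\le e^{t\mu(A)}$ for $t\ge0$, and Lumer's formula \cite{Lumer,Bullo}
\begin{equation}\label{eq:lumer}
\mu(A)=\max_{(z,\zeta)\in\Pi}\ip\zeta{Az}.
\end{equation}
We also need three results from geometry and measure theory.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item (John \cite{Schneider}.)
For each convex body $C\subset\R^n$ there are a point $a$ and a centered ellipsoid $\mathcal E$ with $a+\mathcal E\subset C\subset a+n\mathcal E$.
\item (Alexandrov \cite[Thm.~13.51]{RW}.)
If $m$ plus a quadratic is convex, then at almost every point $m$ is differentiable and $\nabla m$ is differentiable relative to its domain.
\item (Area formula \cite[3.1.8, 3.2.3]{Federer}.)
Let $G\subset\R^n$ be measurable and let $w:G\to\R^n$ satisfy $\|w(b')-w(b)\|=O(\|b'-b\|)$ as $b'\to b$ in $G$, for each $b\in G$.
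Then $w$ has an approximate derivative $Dw$ almost everywhere.
If $w$ is injective, $|w(G)|=\int_G|\det Dw|$.
\end{enumerate}
\end{proposition}

\section{Decomposing Contraction}

The numbers $\gamma\ge0$ for which \eqref{eq:lure} holds form a closed half-line or the empty set.
The \emph{gain} $\gamma(f)$ is the least of them, or $\infty$ if there is none.
For a matrix, $\gamma(A)$ is the gain of $x\mapsto Ax$.

Let $\mathcal K$ be the convex cone generated by the matrices $z\zeta^\top$ with $(z,\zeta)\in\Pi$.
Measure distance to $\mathcal K$ in the nuclear norm $M\mapsto\max_{\|A\|\le1}\tr(AM)$, and define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{x,\xi}\frac{\dist(x\xi^\top,\mathcal K)}{1-\ip\xi x}.
\end{equation}
The supremum is over extreme points $x$ of $B$ and $\xi$ of $B_*$ with $\ip\xi x<1$.
For a polytope, these are the pairs of a vertex and a facet that does not contain it.

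\begin{lemma}\label{lem:kappa}
Let $\mathcal D=\{A:\|A\|\le1,\ \mu(A)\le0\}$.
Then $\kappa=\sup_{A\in\mathcal D}\gamma(A)$.
\end{lemma}
\begin{proof}
By \eqref{eq:lumer}, $\mu(A)\le0$ means that $\tr(AM)\le0$ for all $M\in\mathcal K$.
The Hahn--Banach formula for the distance to a convex cone therefore gives
\[
\dist(x\xi^\top,\mathcal K)=\max_{A\in\mathcal D}\ip\xi{Ax}.
\]
On the other hand, $\|A+\gamma I\|\le\gamma$ if and only if
\begin{equation}\label{eq:slack}
\ip\xi{Ax}\le\gamma(1-\ip\xi x)
\end{equation}
for all extreme $x$ and $\xi$.
For $A\in\mathcal D$, this is automatic when $\ip\xi x=1$.
\end{proof}

In particular $\kappa\ge\gamma(-I)=1/2$.
Transposition shows that a norm and its dual have the same $\kappa$.

\begin{theorem}[Structure theorem for arbitrary norms]\label{thm:structure}
The following are equivalent.
\begin{enumerate}
\item[(a)] The norm $\|\cdot\|$ is Lur'e.
\item[(b)] Every smooth Lipschitz field that is WIC in $\|\cdot\|$ has finite gain in some norm, which may depend on the field.
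\item[(c)] $\kappa<\infty$.
\end{enumerate}
In this case a Lipschitz field $f$ is WIC if and only if \eqref{eq:lure} holds with $\gamma=\kappa\Lip f$.
No smaller constant can replace $\kappa$.
\end{theorem}
\begin{proof}
If \eqref{eq:lure} holds, then $\mu(Df)\le-\gamma+\|D\phi\|\le0$ almost everywhere, so $f$ is WIC.

\emph{(c) implies (a).}
If $f$ is WIC with $L=\Lip f>0$, then $Df/L\in\mathcal D$ almost everywhere.
Lemma~\ref{lem:kappa} gives $\Lip(f+\kappa L\id)\le\kappa L$.
The case $L=0$ is trivial, as is the implication from (a) to (b).

\emph{(b) implies (c).}
We build one field whose Jacobians are dense in $\mathcal D$.
The set $\mathcal D$ is compact and convex, and $-I/2$ is an interior point.
Let $(A_j)$ be a dense sequence in its interior.

For any $\epsilon_j>0$ there is a smooth, compactly supported $\chi_j:\R^n\to[0,1]$ that equals $1$ near $0$ and satisfies $\|x\|\|\nabla\chi_j(x)\|_*\le\epsilon_j$.
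Indeed, a slowly varying function of $\log\|x\|_2$ will do.
Choose centers $c_j$ so that the supports of the functions $\chi_j(\cdot-c_j)$ are disjoint and locally finite, and put
\[
f(x)=-\tfrac12x+\sum_j\chi_j(x-c_j)\,(A_j+\tfrac12I)(x-c_j).
\]
On the $j$th support, $Df$ is within $3\epsilon_j/2$ of the segment $[-I/2,A_j]$, which is interior to $\mathcal D$.
For small $\epsilon_j$ we thus have $Df\in\mathcal D$ everywhere and $Df(c_j)=A_j$.
So $f$ is smooth and WIC, with $\Lip f=1$ and $\gamma(f)=\kappa$.
This proves the sharpness claim.

Suppose that $f$ has finite gain in a norm $\|\cdot\|'$, with matrix measure $\mu'$.
By density, $\mu'\le0$ on $\mathcal D$.
For $(z,\zeta)\in\Pi$, the projection $P=z\zeta^\top$ has $(P-I)/2\in\mathcal D$.
Since $e^{t(P-I)}\to P$ as $t\to\infty$, we get $\|P\|'\le1$, that is,
\[
\|z\|'\ip\zeta y\le\|y\|'\quad\text{for all }y,
\]
with equality at $y=z$.
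Hence $\log\|\cdot\|'$ and $\log\|\cdot\|$ have the same gradient wherever both are differentiable.
Both are locally Lipschitz on $\R^n\setminus\{0\}$, so the norms are proportional.\footnote{This step is a form of Koldobsky's theorem on maps that preserve orthogonality \cite{Koldobsky}.}
Therefore $\kappa=\gamma(f)<\infty$.
\end{proof}

The polyhedral case, whose linear version is classical \cite{Blanchini,HST}, follows with an explicit constant.

\begin{corollary}\label{cor:polytope}
Let $B$ be a polytope, and let $\delta$ be the least positive value of $1-\ip\xi x$ over extreme $x$ and $\xi$.
Then $\kappa\le1/\delta$.
If $\delta=2$, every Lipschitz WIC field has $\gamma(f)=\frac12\Lip f$.
\end{corollary}
\begin{proof}
The numerator in \eqref{eq:kappa} is at most $1$, and \eqref{eq:lure} implies $\Lip f\le2\gamma$.
\end{proof}

\begin{remark}
The norms $\|Wx\|_1$ and $\|Wx\|_\infty$, with $W$ invertible, have $\delta=2$.
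Corollary~\ref{cor:polytope} thus recovers the structure theorem of \cite{KL} and identifies the least possible $\gamma$ for every field.
The case $\delta=2$ is that of numerical index one \cite{McGregor}.
\end{remark}

\section{Flat by Necessity: Corners and Facets}

We now ask what $\kappa<\infty$ says about the shape of $B$.
Rank-one matrices will suffice for this purpose.

\subsection{Corners}

A \emph{probe} is a pair $(b,\eta)$ with $\|b\|\le1\le\ip\eta b$ and $\|\eta\|_*\le2$.
A \emph{contact} of the probe is a maximizer $(z,\zeta)$ in
\begin{equation}\label{eq:m}
m(b,\eta)=\max_{(z,\zeta)\in\Pi}\ip\eta z\ip\zeta b=\mu(b\eta^\top),
\end{equation}
with the common sign of $z$ and $\zeta$ chosen so that $\ip\eta z>0$.
The function $m$ is a homogeneous analogue of the Fitzpatrick function \cite{Fitzpatrick}.
Testing $z=b/\|b\|$ gives $m\ge1$, so every contact satisfies
\begin{equation}\label{eq:contact}
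\ip\eta z\ge1,\qquad\ip\zeta b\ge\tfrac12 .
\end{equation}

\begin{definition}[Uniform corners]\label{def:corners}
A norm has \emph{uniform corners} if there is $s_0\in(0,1)$ such that the pairs
\[
\big((1-s)z+sb,\ \zeta\big)\quad\text{and}\quad\big(z,\ (1-s)\zeta+s\eta\big)
\]
are aligned for every probe $(b,\eta)$, each of its contacts $(z,\zeta)$, and all $s\in[0,s_0]$.
\end{definition}

In words, the sphere stays flat from $z$ for a fixed fraction of the way toward the direction $b$.
The dual sphere does the same from $\zeta$ toward $\eta$.

\begin{lemma}\label{lem:corners}
A Lur'e norm has uniform corners, with $s_0=1/(1+8\kappa)$.
\end{lemma}
\begin{proof}
Put $m=m(b,\eta)$, $A=b\eta^\top-mI$ and $h=1/(4\kappa)$.
Then $A/4\in\mathcal D$, so $\|I+hA\|\le1$.
Since $\ip\zeta{Az}=0$, both $(z+hAz,\zeta)$ and $(z,\zeta+hA^\top\zeta)$ belong to $\Pi$.
Add $hmz$ to the first vector and $hm\zeta$ to the second covector.
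This shows that
\[
\big(z+h\ip\eta z\,b,\ \zeta\big)\quad\text{and}\quad\big(z,\ \zeta+h\ip\zeta b\,\eta\big)
\]
are aligned.
By \eqref{eq:contact}, both coefficients are at least $1/(8\kappa)=s_0/(1-s_0)$.
Convexity of the cones of aligned vectors and covectors finishes the proof.
\end{proof}

\subsection{From segments to facets}

Lemma~\ref{lem:corners} supplies segments in $S$, but a cylinder also has many segments.
To obtain faces of dimension $n-1$, we compare these segments with the distribution of the extreme points.

Let $\nu$ be the law of the almost surely unique maximizer over $B$ of a standard Gaussian covector.
Where the norm is differentiable, denote its gradient at $w$ by $\xi(w)$, and put
\[
F(w)=\{x\in B:\ip{\xi(w)}x=1\}.
\]
These are defined almost everywhere, and $\xi$ is continuous on its domain.
A \emph{cap} is a convex body
\[
C(\eta)=\{x\in B:\ip\eta x\ge1\},\qquad1<\|\eta\|_*<2 .
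\]
The \emph{$\theta$-core} of a cap $C$ is $C^\theta=\{w:w+\theta(C-C)\subset C\}$.

The next lemma says that a fixed fraction of every cap lies under faces of positive $\nu$-measure.
Its Jacobian estimate is modeled on displacement interpolation \cite{McCann}.

\begin{lemma}\label{lem:cap}
Suppose that the norm has uniform corners, and put $\theta=s_0/(8n)$.
There is $c=c(n,s_0)>0$ with the following property.
If $C$ is a cap and $N$ is a Borel set with $\nu(F(w)\cap C)=0$ for almost every $w\in N\cap C$, then
\[
|C^\theta\setminus N|\ge c\,|C| .
\]
\end{lemma}
\begin{proof}
\emph{Choice of probes.}
Take $a+\mathcal E\subset C\subset a+n\mathcal E$ and put $G=a+\mathcal E/2$.
Then $G\subset C^{1/(4n)}$ and $|G|\ge(2n)^{-n}|C|$.
Write $C=C(\eta_0)$.
For small $\delta>0$, every $\eta$ near $(1-\delta)\eta_0$ satisfies $\|\eta\|_*<2$ and $G\subset C(\eta)\subset C$.
In this open set we choose $\eta$ with two further properties.
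\begin{enumerate}
\item[(i)] The conclusion of Proposition~\ref{prop:tools}(2) holds for $m$ at $(b,\eta)$, for all $b$ in a subset $G'\subset G$ of full measure.
\item[(ii)] For almost every $w\in N\cap C$, the covector $(1-s_0)\xi(w)+s_0\eta$ is aligned with no point of $F(w)\cap C$.
\end{enumerate}
Both hold for almost every $\eta$, by Fubini's theorem.
For (i), $m$ is a maximum of bilinear functions with uniformly bounded Hessians, so $m$ plus a quadratic is convex.
For (ii), $\nu(F(w)\cap C)=0$ says that the covectors aligned with some point of $F(w)\cap C$ form a null set.

For $b\in G'$, every contact $(z,\zeta)$ of the probe $(b,\eta)$ satisfies
\[
\nabla_\eta m=\ip\zeta b\,z,\qquad\nabla_bm=\ip\eta z\,\zeta .
\]
The contact is therefore unique; call it $(z(b),\zeta(b))$.
By (i), the map $z=\nabla_\eta m/\|\nabla_\eta m\|$ satisfies the pointwise Lipschitz condition in Proposition~\ref{prop:tools}(3).
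By \eqref{eq:contact}, $z(b)\in C$.
Hence, for $s_0/2<s<s_0$,
\[
w_s(b):=(1-s)z(b)+sb\in C^{s/(4n)}\subset C^\theta .
\]

\emph{The map $w_s$ is injective.}
Suppose that $w_s(b)=w_s(b')$, with contacts $(z,\zeta)$ and $(z',\zeta')$.
By the corner condition, the affine function
\[
r\mapsto\ip{\zeta-\zeta'}{(1-r)z+rb}
\]
is nonnegative on $[0,s_0]$ and vanishes at the interior point $s$.
So it vanishes identically, giving $\ip{\zeta'}z=1$ and $\ip{\zeta'}b=\ip\zeta b$.
Thus $(z,\zeta')$ is a contact of $(b,\eta)$, and $\zeta'=\zeta$.
Now $z$ and $z'$ both maximize $\eta$ over the face exposed by $\zeta$.
Thus $(z',\zeta)$ is also a contact of $(b,\eta)$.
It follows that $z'=z$ and $b'=b$.

\emph{Volume of the image.}
The area formula gives
\[
|w_s(G')|=\int_{G'}\big|\det\big(sI+(1-s)Dz(b)\big)\big|\,db .
\]
The determinant is a polynomial in $s$ of degree at most $n$ that equals $1$ at $s=1$.
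All norms on such polynomials are equivalent, so the mean of its absolute value over $(s_0/2,s_0)$ is at least some $c_1(n,s_0)>0$.
Hence $|w_s(G')|\ge c_1|G|/2$ for some $s$ in that interval.

Finally, suppose that the norm is differentiable at $w=w_s(b)$.
Then $\xi(w)=\zeta(b)$ and $z(b)\in F(w)\cap C$.
The corner condition aligns $z(b)$ with $(1-s_0)\xi(w)+s_0\eta$.
By (ii), $w_s(G')\cap N$ is null.
\end{proof}

We can now state the main theorem.
Its covering step uses the cap comparison of Macbeath and of Ewald, Larman and Rogers \cite{ELR}, which we prove in the form needed.

\begin{theorem}[Lur'e norms are polyhedral almost everywhere]\label{thm:facets}
For every Lur'e norm on $\R^n$, almost every point of $S$ lies on a facet of $B$, and almost every point of $S_*$ lies on a facet of $B_*$.
\end{theorem}
\begin{proof}
The dual norm is also Lur'e, so it suffices to treat $S$.

\emph{Step 1.}
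Fix $\ell\in S_*$ and put $H=\{x:\ip\ell x\ge0\}$.
We claim that
\begin{equation}\label{eq:claim}
\nu(F(y)\cap H)>0\quad\text{for a.e.\ }y\in S\text{ with }\ip\ell y>0 .
\end{equation}
Otherwise there are $\delta>0$ and a compact set $Y\subset S$ of differentiability points, with $\sigma(Y)>0$, on which $\ip\ell y\ge\delta$ and $\nu(F(y)\cap H)=0$.
The set $Q=\xi(Y)$ is compact.
For $0\le\epsilon<1$, put
\[
K_\epsilon=\{y\in S:\max_{\xi\in Q}\ip\xi y\ge1-\epsilon\},
\]
and let $N=\{ry:r>0,\ y\in K_0\}$.
Every differentiability point $w\in N$ has $\xi(w)\in Q$, and so $\nu(F(w)\cap H)=0$.

For $0<\epsilon<1$, consider the caps $C(\xi+\epsilon\ell)$ with $\xi\in Q$, and let $U_\epsilon$ be their union.
Each lies in $H$, so Lemma~\ref{lem:cap} applies to it with this $N$.
The set $U_\epsilon$ contains $ry$ whenever $y\in Y$ and $(1+\epsilon\delta)^{-1}\le r\le1$.
Conversely, each point of $U_\epsilon$ has the form $ry$ with $y\in K_\epsilon$ and $1-\epsilon\le r\le1$.
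Since $K_\epsilon$ decreases to $K_0$, as $\epsilon\to0$ we have
\begin{equation}\label{eq:layers}
\begin{aligned}
|U_\epsilon|&\ge\delta\,\sigma(Y)\,\epsilon-o(\epsilon),\\
|U_\epsilon\setminus N|&\le\epsilon\,\sigma(K_\epsilon\setminus K_0)=o(\epsilon).
\end{aligned}
\end{equation}

Choose a maximal subfamily $(C_i)$ of these caps with pairwise disjoint $\theta$-cores.
It is countable, because cores have interior points.
For any cap $C$ of the full family, there are an index $i$ and a point $w\in C^\theta\cap C_i^\theta$.
If $v\in\theta(C-C)$, both points $w\pm v$ lie in $B$, and at least one satisfies the linear inequality defining $C_i$.
So $v\in C_i-C_i$, and
\[
C\subset w+(C-C)\subset C_i+\theta^{-1}(C_i-C_i).
\]
By John's theorem, the last set has volume at most $(3n/\theta)^n|C_i|$.
Lemma~\ref{lem:cap} and the disjointness of the cores now give
\[
|U_\epsilon|\le(3n/\theta)^n\sum_i|C_i|\le\frac{(3n/\theta)^n}{c}\,|U_\epsilon\setminus N| .
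\]
This contradicts \eqref{eq:layers} and proves \eqref{eq:claim}.

\emph{Step 2.}
Let $L(y)$ be the linear span of the support of $\nu$ restricted to $F(y)$.
We claim that $y\in L(y)$ for almost every $y$.
If $y\notin L(y)$, choose $\ell_0$ vanishing on $L(y)$ with $\ip{\ell_0}y=1$.
The covector $\ell_0-\xi(y)/2$ equals $1/2$ at $y$ and $-1/2$ on that compact support.
Every covector near its normalization is also positive at $y$ and negative on the support.
Applying \eqref{eq:claim} to a countable dense subset of $S_*$ shows that such $y$ form a null set.

\emph{Step 3.}
Only countably many subspaces occur as $L(y)$.
Indeed, if $L=L(y)$ has dimension $k\ge1$, then the support contains a basis of $L$.
All nearby $k$-tuples in the support are also bases, so the bases of $L$ have positive $\nu^{\otimes k}$-measure.
Different subspaces have disjoint sets of bases, and $\nu^{\otimes k}$ is a probability measure.

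A proper subspace meets $S$ in a null set.
By Step 2, therefore, $L(y)=\R^n$ for almost every $y$.
For such $y$, the face $F(y)$ spans $\R^n$ and is a facet.
\end{proof}

\begin{corollary}\label{cor:finite}
If $B$ has only finitely many facets, possibly none, then the norm is Lur'e if and only if $B$ is a polytope.
In particular, the $p$-norm is Lur'e exactly when $p\in\{1,\infty\}$.
\end{corollary}
\begin{proof}
A finite union of facets is closed, so if it has full measure it equals $S$.
The converse is Corollary~\ref{cor:polytope}.
\end{proof}

\section{Classification in the Plane}

Let $n=2$.
For aligned pairs $(z,\zeta)$ and $(z',\zeta')$, the Binet--Cauchy identity gives the monotonicity relation
\begin{multline}\label{eq:mono}
\det(z,z')\det(\zeta,\zeta')\\
=\ip\zeta z\ip{\zeta'}{z'}-\ip\zeta{z'}\ip{\zeta'}z\ge0 .
\end{multline}
The determinants may be computed in any pair of dual bases.

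\begin{theorem}[Planar Lur'e norms]\label{thm:plane}
A norm on $\R^2$ is Lur'e if and only if it has uniform corners.
\end{theorem}
\begin{proof}
The \emph{only if} direction is Lemma~\ref{lem:corners}.
For the \emph{if} direction, suppose that the norm has uniform corners but $\kappa=\infty$.
Fix $M\ge2$ with $s_0M>6+2\sqrt M$.
Below, $h>0$ is small and the constants in $O(h)$ may depend on $M$.

By Lemma~\ref{lem:kappa}, some $A\in\mathcal D$ has $\|I+hA\|>1$.
The matrix $T=(I+hA)/\|I+hA\|$ satisfies $\|T\|=1$, $\mu(T)<1$ and $T=I+O(h)$.
Choose $x\in S$ and $\xi\in S_*$ with $\ip\xi{Tx}=1$.
Then $(Tx,\xi)$ and $(x,T^\top\xi)$ belong to $\Pi$, but $(x,\xi)$ does not.
Thus $\lambda=1/\ip\xi x$ satisfies $1<\lambda=1+O(h)$.

Use the basis consisting of $x$ and a unit vector in $\ker\xi$.
Its dual basis starts with $\lambda\xi$ and is bounded independently of $h$.
In these coordinates,
\[
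T=\lambda\begin{pmatrix}1&-\alpha\\ \beta&1-\epsilon\end{pmatrix},\qquad\alpha,\beta,\epsilon=O(h).
\]
Our two aligned pairs are positive rescalings of
\begin{equation}\label{eq:two}
\big((1,\beta),(1,0)\big)\quad\text{and}\quad\big((1,0),(1,-\alpha)\big).
\end{equation}
For $(z,\zeta)\in\Pi$ with coordinates $(z_0,z_1)$ and $(\zeta_0,\zeta_1)$, put
\[
X=\beta z_0\zeta_1-\alpha z_1\zeta_0,\qquad Y=z_1\zeta_1 .
\]
Then
\begin{equation}\label{eq:XY}
X<\epsilon Y\qquad\text{and}\qquad X\le2Y .
\end{equation}
The first inequality follows from $\ip\zeta{Tz}=\lambda(1+X-\epsilon Y)<1$.
The second is the sum of \eqref{eq:mono} for the two pairs \eqref{eq:two}.
At the second of those pairs, $X=-\alpha\beta$ and $Y=0$, so $\omega:=\alpha\beta>0$.

Take $b=(1,M\beta)$ and $\eta=(1,-M\alpha)$.
After rescaling by factors $1+O(h)$, they form a probe.
On $\Pi$,
\[
\ip\eta z\ip\zeta b=1+MX-(1+M^2\omega)Y .
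\]
Comparison with the second pair in \eqref{eq:two} shows that a contact $(z,\zeta)$ satisfies
\[
(1+M^2\omega)Y\le MX+M\omega .
\]
For small $h$, this and \eqref{eq:XY} give $-\omega\le Y\le2M\omega$, and then $|X|\le2\omega$.
In particular $z_0\zeta_0=1-Y\ge1/2$.

Write $z=z_0(1,t\beta)$ and $\zeta=\zeta_0(1,q\alpha)$.
Then $X=\omega z_0\zeta_0(q-t)$ and $Y=\omega z_0\zeta_0\,tq$.
Hence $|q-t|\le4$ and $tq\le4M$, so
\[
|t|,|q|\le4+2\sqrt M .
\]
The normalization and the sign convention for contacts now give $z_0,\zeta_0=1+O(h)$.

Call a pair of numbers $(t',q')$ aligned if $((1,t'\beta),(1,q'\alpha))$ is aligned.
By \eqref{eq:mono}, any two such pairs satisfy $(t'-t'')(q'-q'')\ge0$.
The pairs $(1,0)$, $(0,-1)$ and $(t,q)$ are aligned.
By the corner condition, so are $(t_1,q)$ and $(t,q_1)$, where
\begin{align*}
t_1&=(1-s_0)t+s_0M+O(h)>1,\\
q_1&=(1-s_0)q-s_0M+O(h)<-1 .
\end{align*}
Comparing $(t_1,q)$ with $(1,0)$ gives $q\ge0$.
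Comparing $(t,q_1)$ with $(0,-1)$ gives $t\le0$.
By convexity, $(0,q)$ is aligned, and therefore so is $(0,0)$.
This says that $(x,\xi)\in\Pi$, a contradiction.
\end{proof}

\subsection{The directions missed by the edges}

Put $u(\alpha)=(\cos\alpha,\sin\alpha)$.
The \emph{exceptional set} of a planar norm consists of the angles $\alpha$ for which the ray through $u(\alpha)$ meets no closed edge of $B$.
It is $\pi$-periodic, and Theorem~\ref{thm:facets} says that it is null for a Lur'e norm.
We now determine exactly which closed sets arise.

\begin{definition}[Porosity]
A set $Z\subset\R$ is \emph{porous} if there is $\rho\in(0,1)$ such that every interval $J$ with $|J|\le1$ contains an open interval of length $\rho|J|$ disjoint from $Z$.
\end{definition}

\begin{lemma}\label{lem:porous}
The angles of the extreme points of the ball of a planar Lur'e norm form a porous set.
\end{lemma}
\begin{proof}
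Take $(x_1,\xi_1),(x_2,\xi_2)\in\Pi$ with $0<\|x_1-x_2\|\le1/2$, so that $\ip{\xi_i}{x_j}\ge1/2$.
We show that a single edge meets the rays through $(1-t)x_1+tx_2$ for all $t$ in a subinterval of $[0,1]$ of length $s_0/16$.
The derivative of the angle with respect to $t$ varies by a factor bounded in terms of the norm.
The claim therefore gives porosity for short intervals, and hence for all intervals after decreasing $\rho$.

If $\xi_1=\xi_2$, the whole arc is flat.
Otherwise $\Delta=\det(x_1,x_2)\det(\xi_1,\xi_2)>0$.
Write $(z,\zeta)\in\Pi$ as $z=a_1x_1+a_2x_2$ and $\zeta=c_1\xi_1+c_2\xi_2$.
By \eqref{eq:mono}, $a_1c_1\ge0$ and $a_2c_2\ge0$.
The Binet--Cauchy identity also gives
\begin{equation}\label{eq:rect}
\ip{\xi_1}z\ip\zeta{x_2}=\ip{\xi_1}{x_2}+\Delta a_1c_2 .
\end{equation}
When $z$ is the normalized midpoint of $x_1$ and $x_2$, we have $a_1=a_2\ge1/2$, $c_1,c_2\ge0$ and $c_1+c_2\ge1$.
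Exchanging the indices if necessary, assume that $c_2\ge1/2$ there.

Now let $(z,\zeta)$ be a contact of the probe $(x_2,\xi_1/\ip{\xi_1}{x_2})$.
By \eqref{eq:rect}, its coordinates satisfy $a_1c_2\ge1/4$.
By \eqref{eq:contact},
\[
\Delta a_1=\ip{\xi_1}z-\ip{\xi_1}{x_2}\ip{\xi_2}z\ge0 .
\]
So all four coordinates are nonnegative.
They are at most $1$, because $a_i\le\ip{\xi_i}z$ and $c_i\le\ip\zeta{x_i}$.
Thus $a_1\ge1/4$, and $a=a_1+a_2$ lies in $[1,2]$.
By Lemma~\ref{lem:corners}, the vectors $(1-s)z+sx_2$ with $0\le s\le s_0$ are all aligned with $\zeta$.
Their directions fill a $t$-interval of length
\[
\frac{a_1s_0}{a\,((1-s_0)a+s_0)}\ge\frac{s_0}{16}.
\]
\end{proof}

For the converse we use a Whitney decomposition.
A \emph{gap} of a closed subset of $\R$ is a component of its complement.
Let $Z$ be nonempty, closed, porous and $\pi$-periodic.
To each gap $(a,a+\lambda)$ of $Z$, add the points
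\[
a+2^{-k}\lambda\quad\text{and}\quad a+\lambda-2^{-k}\lambda,\qquad k\ge1,
\]
and let $E$ be the union of $Z$ with all these points.
The set $E$ is closed and $\pi$-periodic.
Each of its gaps has length at most $\pi/4$, and this length equals the distance of the gap from $Z$.
Put $B_Z=\conv u(E)$.

\begin{lemma}\label{lem:whitney}
For every $n\ge2$, the norm with unit ball $B_Z\times[-1,1]^{n-2}$ is Lur'e.
\end{lemma}
\begin{proof}
We verify \eqref{eq:slack} with one constant for all $A\in\mathcal D$.
Put $d(\beta)=\dist(\beta,E)\le\pi/8$.
The support function of $B_Z$ at $u(\beta)$ is $\cos d(\beta)$.
Let $E^*$ consist of $Z$ and the midpoints of the gaps of $E$.
Off $E^*$, the nearest point of $E$ is locally constant, so the planar dual sphere is locally flat.

The extreme points of the ball are $x=(u(\alpha),y)$, with $\alpha\in E$ and $y\in\{\pm1\}^{n-2}$.
Those of the dual ball are among the covectors $(0,\pm e_i)$ and
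\[
\xi=(u(\beta),0)/\cos d(\beta),\qquad\beta\in E^* .
\]
For the first kind, $1-\ip\xi x\in\{0,2\}$, so $\gamma=1/2$ suffices.
For the second kind, fix $A\in\mathcal D$ and $y$, and define on $\R^2$
\[
\Psi(\delta,\beta)=\big\langle(u(\beta),0),\,A(u(\beta+\delta),y)\big\rangle .
\]
Its first and second partial derivatives are bounded by a constant $M$ independent of $A$ and $y$.
By \eqref{eq:lumer},
\begin{equation}\label{eq:sign}
\Psi(\delta,\beta)\le0\quad\text{if }\beta+\delta\in E\text{ and }|\delta|=d(\beta).
\end{equation}
Fix $\beta\in E^*$ and write $d=d(\beta)$.
Both $\beta\pm d$ lie in $E$, and $\dist(\beta,Z)=3d$.

\emph{Interpolation in $\beta$.}
Let $d<r\le\rho/8$ and $R=8r/\rho$.
By porosity, some $v\in(\beta,\beta+R)$ satisfies
\[
4r\le\dist(v,Z)\le R+3r .
\]
A gap of $E$ whose closure contains $v$ has length between $2r$ and $R+3r$.
It does not contain $\beta$, since $d<r$.
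So it lies in $[\beta,\beta+\Lambda r]$, where $\Lambda=16/\rho+3$.

The two points of this gap at distance $r$ from its ends satisfy \eqref{eq:sign}, one with $\delta=r$ and the other with $\delta=-r$.
The same argument applies to the left of $\beta$.
Thus each function $\Psi(\pm r,\cdot)$ is nonpositive at a point on each side of $\beta$, within distance $\Lambda r$.
The error bound for linear interpolation gives
\begin{equation}\label{eq:quad}
\Psi(\pm r,\beta)\le\tfrac12M\Lambda^2r^2 .
\end{equation}

\emph{Interpolation in $\delta$.}
For $d<\delta\le\rho/16$, interpolate between $d$ and $2\delta$.
Using \eqref{eq:sign} at $d$ and \eqref{eq:quad} at $2\delta$, we obtain
\begin{align*}
\Psi(\delta,\beta)&\le\frac{\delta-d}{2\delta-d}\,2M\Lambda^2\delta^2+\tfrac12M(\delta-d)\delta\\
&\le(2\Lambda^2+1)M\,\delta(\delta-d).
\end{align*}
For $\delta>\max(d,\rho/16)$, the bound on the first derivative gives
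\[
\Psi(\delta,\beta)\le M(\delta-d)\le(16M/\rho)\,\delta(\delta-d).
\]
Negative $\delta$ is treated in the same way.
For $d\le|\delta|\le\pi$, the product
\[
\cos d-\cos\delta=2\sin\tfrac{|\delta|+d}2\,\sin\tfrac{|\delta|-d}2
\]
is at least an absolute constant times $|\delta|(|\delta|-d)$.
Hence there is $\gamma=\gamma(M,\rho)$ such that, in this range,
\[
\Psi(\delta,\beta)\le\gamma(\cos d-\cos\delta).
\]
Every $\alpha\in E$ equals $\beta+\delta$ modulo $2\pi$ for some $\delta$ in this range.
Division by $\cos d$ yields \eqref{eq:slack}.
\end{proof}

\begin{theorem}[Exceptional sets]\label{thm:porous}
A closed $\pi$-periodic set $Z\subset\R$ is the exceptional set of a planar Lur'e norm if and only if it is porous.
\end{theorem}
\begin{proof}
\emph{Only if direction.}
A point of $S$ on no edge is extreme, so Lemma~\ref{lem:porous} applies.

\emph{If direction.}
For $Z=\emptyset$, take a square.
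Otherwise take $B_Z$, which is Lur'e by Lemma~\ref{lem:whitney}.
Its edges are the chords over the gaps of $E$, and the closures of those gaps cover exactly $\R\setminus Z$.
\end{proof}

\section{Examples}

\subsection{Two polygons with infinitely many sides}

Inscribe in the Euclidean circle the polygon with vertices at the angles $0$ and $\pm2^{-k}\pi$, $k\ge1$, modulo $\pi$.
This is $B_Z$ for $Z=\pi\mathbb Z$.
The structure theorem holds in its norm, although the ball is not a polytope.

Now use the angles $0$ and $\pm1/k$ instead.
Edges again cover all but two points of $S$ and of $S_*$.
But these angles are not porous, so by Lemma~\ref{lem:porous} the structure theorem fails.
The conclusion of Theorem~\ref{thm:facets} is therefore not sufficient.

\subsection{Fractal unit balls}

\begin{corollary}\label{cor:dim}
For every $n\ge2$ and $\epsilon>0$, there is a Lur'e norm on $\R^n$ for which the points of $S$ on no facet form a set of Hausdorff dimension greater than $n-1-\epsilon$.
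\end{corollary}
\begin{proof}
Let $Z$ be the $\pi$-periodic extension of the two-piece Cantor set in $[0,1]$ with ratio $r<1/2$.
It is porous and has dimension $\log2/\log(1/r)$.
The ball $B_Z\times[-1,1]^{n-2}$ is Lur'e by Lemma~\ref{lem:whitney}, and its facets miss $u(Z)\times(-1,1)^{n-2}$.
Let $r\to1/2$.
\end{proof}

Thus ``almost every'' in Theorem~\ref{thm:facets} cannot be improved to any dimension bound below $n-1$ that holds for all Lur'e norms.

\section{Discussion: what does the Lur'e form leave out?}

The synthesis method of \cite{KL} rests on the parameterization
\[
(\epsilon,\phi)\mapsto\phi-(\epsilon+\Lip\phi)\id,\qquad\epsilon\ge0 .
\]
It produces WIC fields in every norm, and it produces all the Lipschitz ones exactly when $\kappa<\infty$.
By Theorems~\ref{thm:structure} and~\ref{thm:facets}, it misses a smooth field as soon as a subset of $S$ of positive area lies on no facet.
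That field cannot be recovered by learning a weight matrix, or even an entirely different norm.

The loss concerns exact representation.
In any norm, a Lipschitz field that contracts at a strictly positive rate has finite gain \cite[Lem.~19 and Rem.~20]{DJPB}.
Every Lipschitz WIC field $f$ is therefore the locally uniform limit of the fields $f-\epsilon\id$, which have the Lur'e form.
If $\gamma(f)=\infty$, however, their gains tend to infinity as $\epsilon\to0$, since a bounded subsequence of gains would give \eqref{eq:lure} in the limit.

\section{Conclusion}

The structure theorem for Lipschitz WIC fields holds precisely in the norms with $\kappa<\infty$, and $\kappa$ is its sharp constant.
These norms are polyhedral almost everywhere, but they include norms with fractal sets of extreme points.
In the plane they are exactly the norms with uniform corners, and their closed exceptional sets are exactly the closed porous $\pi$-periodic sets.

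For $n\ge3$, our only necessary and sufficient criterion on the ball is the finiteness of \eqref{eq:kappa}.
We do not know whether uniform corners suffice there, or whether the set missed by the facets always has dimension strictly below $n-1$.

\begin{thebibliography}{99}
\bibitem{Blanchini} F. Blanchini. Set invariance in control. \emph{Automatica}, 35:1747--1767, 1999.
\bibitem{Bullo} F. Bullo. \emph{Contraction Theory for Dynamical Systems}. Kindle Direct Publishing, 1.3 edition, 2026.
\bibitem{DJPB} A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo. Non-Euclidean monotone operator theory and applications. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2303.11273.
\bibitem{ELR} G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17:1--20, 1970.
\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
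\bibitem{Fitzpatrick} S. Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.
\bibitem{HST} Z. Horv\'ath, Y. Song, and T. Terlaky. Invariance preserving discretization methods of dynamical systems. arXiv:1607.01106, 2016.
\bibitem{Koldobsky} A. Koldobsky. Operators preserving orthogonality are isometries. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 123:835--837, 1993.
\bibitem{KL} S. Kuang and X. Lin. Incremental stability in $p=1$ and $p=\infty$: classification and synthesis. arXiv:2604.00490, 2026.
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.
\bibitem{Lumer} G. Lumer. Semi-inner-product spaces. \emph{Trans. Amer. Math. Soc.}, 100:29--43, 1961.
\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.
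\bibitem{McGregor} C. M. McGregor. Finite-dimensional normed linear spaces with numerical index 1. \emph{J. London Math. Soc. (2)}, 3:717--721, 1971.
\bibitem{OM} R. Ofir and M. Margaliot. Contraction with respect to the maximum subset-sum norm: theory and applications. arXiv:2612.34480, 2026.
\bibitem{RW} R. T. Rockafellar and R. J-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition, 2014.
\end{thebibliography}

\end{document}
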